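\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\NRD}{NRD}
\DeclareMathOperator{\Miss}{Miss}
\DeclareMathOperator{\FN}{FN}
\DeclareMathOperator{\FP}{FP}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\bbR}{\mathbb{R}}

\title{Instance-Optimal Error-Tolerant E-Discovery Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study label verification for electronic discovery (e-discovery) in the single-dimensional, non-realizable model of Dong, Hartline, Shan, and Vijayaraghavan (2024). Their protocol misses fewer than $\err^*+k$ responsive documents with probability $1-\delta$, where $\err^*$ is the error of the best threshold. Out of $N^-$ non-responsive documents, a truthful defendant discloses at most $(2+2\err^*/k)\ln N^-\ln(1/\delta)+\err^*$ in expectation. We obtain the same recall guarantee with disclosure
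\[
(\kappa+o(1))\,\ln\frac1\delta\,\ln\frac{N^-}{\err^*+k+\ln(1/\delta)},\qquad \kappa=0.7100\ldots,
\]
where $o(1)$ vanishes as both logarithms grow. We prove that this is optimal on every instance, including the constant $\kappa$, among all adaptive and interactive protocols. In particular, the optimal disclosure falls as the error grows. When the defendant reports only a classifier, we reduce the number of missed documents from $3\err^*$ to $\err^*$ and determine the worst-case disclosure up to a constant factor. It grows as the $2/3$ power of the number of false negatives.
\end{abstract}

\section{Introduction}

A defendant (Alice) who is served with a request for production must hand the responsive documents in her collection to the plaintiff (Bob). She does the review herself, and she may gain by overlooking damaging evidence. Bob can check her work by inspecting documents that she calls non-responsive, but each such inspection exposes material to which he has no claim. An e-discovery protocol, run by a trusted party (Trent), decides which documents Bob sees. It should give Bob high \emph{recall} whatever Alice does, and keep the \emph{non-responsive disclosure} small when she is honest.

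\citet{dong2022} found the minimal disclosure when a linear classifier labels every document correctly. \citet{dong2024} dropped this assumption. They rank documents by a score, as in continuous active learning \citep{cormack2014}, and compare the recall with the error $\err^*$ of the best threshold on that score. Their main theorem (Theorem~4.1 there) gives a protocol that misses at most $\err^*+k-1$ responsive documents with probability $1-\delta$. If Alice is truthful, its expected disclosure is at most
\begin{equation}\label{eq:old}
\Bigl(2+\frac{2\,\err^*}{k}\Bigr)\ln N^-\ln(1/\delta)+\err^*,
\end{equation}
where $N^-$ is the number of non-responsive documents. They also give a worst-case logarithmic lower bound for a related recall guarantee, which involves none of $\err^*$, $k$ and $\delta$.

The bound \eqref{eq:old} suggests that noisy collections are expensive to verify. We show that they are no more expensive than clean ones, and we find the leading term of the cost exactly. Our contributions are the following. Throughout, $\lambda=\ln(1/\delta)$ and $\ln^+x=\max\{0,\ln x\}$.
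\begin{enumerate}
\item We give a protocol with the same recall guarantee under which a truthful defendant never discloses more than
\[
0.711\,\ln\frac3\delta\,\Bigl(\ln^+\frac{N^-}{\err^*+k+\lambda}+4\Bigr)+3
\]
non-responsive documents (Theorem~\ref{thm:label}). For $N^-=10^5$, $\err^*=100$, $k=1$ and $\delta=0.01$, this is less than $47$, while \eqref{eq:old} exceeds $10{,}800$. The theorem also covers stronger recall guarantees, in which the false positives of the benchmark are discounted by a factor $\alpha\in(0,1]$.

\item We prove a lower bound with the same leading term, for every $\alpha$ (Theorem~\ref{thm:lower}). It holds on each individual instance, even for a protocol designed with that instance in mind.

\item When Alice reports only a threshold, Theorem~4.3 of \citet{dong2024} allows $3\,\err^*$ missed documents and bounds the disclosure by $2\,\err^*\ln N\ln(N/\delta)+\err^*$, where $N$ is the number of documents. We allow only $\err^*$ missed documents and bound the disclosure by
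\[
\FP+O\bigl(\lambda\ln(2+N^-/\lambda)+\lambda^{1/3}\FN^{2/3}\bigr),
\]
where $\FP+\FN=\err^*$ are the false positives and false negatives of the optimal threshold that she reports (Theorem~\ref{thm:classifier}). All three terms are necessary in the worst case (Theorem~\ref{thm:lower-classifier}).
\end{enumerate}

\paragraph{Related Work.}
The closest work is \citet{dong2024}. From it we take the model, the idea of sampling the $i$-th reported negative at a rate of order $1/i$, the sanction of revealing everything after a false label is found, and the best-response argument. \citet{bhandari2025} treat general hypothesis classes through their Leave-One-Out dimension. For instances with at most $E_0$ errors, their disclosure bound is a robust version of that dimension, which for thresholds equals $\min\{N,E_0+1\}$. When such a bound $E_0$ is promised, our randomized protocol has disclosure logarithmic in $E_0$ (Corollary~\ref{cor:promise}). Our other results, like those of \citet{dong2024}, assume no promise.

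Stratified sampling is a standard tool of review and auditing. \citet{cormack2016} subsample exponentially growing batches to train a classifier and estimate recall with a trusted reviewer. \citet{stark2008} uses the arithmetic--geometric mean inequality to bound the chance that a stratified election audit misses adversarial errors, and our Lemma~\ref{lem:hit} begins with an estimate of the same kind. \citet{anthony2026} show that ruling out $m$ missed items in an excluded pool of size $N_0$ takes on the order of $N_0/m$ labels. Their tolerance $m$ is fixed, whereas ours depends on the unknown labels through $\err^*$. \citet{sabato2013} study active learning in which only negative labels are costly, with the aim of producing an accurate classifier.

\section{Model}\label{sec:model}

\paragraph{Multi-party Protocol Model.}
An instance $(R,f)$ consists of a set $R\subset\bbR$ of $N$ documents, identified with their distinct scores, and true labels $f:R\to\{-1,+1\}$. There are $N^+$ positive (responsive) and $N^-$ negative (non-responsive) documents. Trent knows $R$ but not $f$. He may exchange messages with Alice and reveal documents to Bob, adaptively and using private randomness. Bob reviews what he receives and the court resolves disputes, so Trent learns the true label of every revealed document. About the other labels he has only Alice's word.

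Let $B\subseteq R$ be the set of revealed documents. We write $\NRD(B)$ for the number of negatives in $B$, and $\Miss(B)$ for the number of positives outside $B$. The recall is $1-\Miss(B)/N^+$.

\paragraph{The Benchmark.}
A threshold $t$ classifies the documents $x\ge t$ as positive. Let $\FN(t)$ and $\FP(t)$ count its false negatives and false positives under $f$. For $\alpha\in(0,1]$, put
\[
\err_\alpha(f,t)=\FN(t)+\alpha\FP(t),\qquad \err^*_\alpha(f)=\min_t\err_\alpha(f,t).
\]
We omit $f$ when it is the true labeling, and omit $\alpha$ when it equals $1$.

\begin{definition}
Let $\alpha\in(0,1]$, let $k\ge1$ be an integer, and let $\delta\in(0,1)$. A protocol is \emph{$(\alpha,k,\delta)$-accountable} if, for every instance and every strategy of Alice,
\[
\Pr\{\Miss(B)\ge\err_\alpha^*+k\}\le\delta .
\]
\end{definition}

For $\alpha=1$ this says that the recall is at least $1-(\err^*+k-1)/N^+$ with probability at least $1-\delta$, which is the guarantee of \citet{dong2024}. As they point out, it lets Alice hide one extra document for each false positive of the best threshold. A smaller $\alpha$ shrinks this allowance.

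\paragraph{Hidden Positives.}
Suppose that $g'$ arises from a labeling $g$ by turning a set $I$ of negatives into positives, and that $a$ of these lie in $[t,\infty)$. Then $t$ gains $|I|-a$ false negatives and loses $a$ false positives, so $\err_\alpha(g',t)=\err_\alpha(g,t)+|I|-(1+\alpha)a$. Hence
\begin{equation}\label{eq:flip}
|I|\ge\err_\alpha(g',t)+k\quad\Longleftrightarrow\quad(1+\alpha)a\ge\err_\alpha(g,t)+k .
\end{equation}
Both our protocol for label reports and its lower bound start from this equivalence.

\section{Theoretical Guarantees}\label{sec:theory}

Let $\theta=\alpha/(1+\alpha)$, and define $L>0$ and $\kappa_\alpha$ by
\begin{equation}\label{eq:kappa}
(1+L)e^{-L}=1-\theta=\frac1{1+\alpha},\qquad \kappa_\alpha=\frac2{L^2}.
\end{equation}
The root $L$ is unique and increases with $\alpha$. At $\alpha=1$ we have $L=1.6783\ldots$ and $\kappa_1=0.7100\ldots$, and $\kappa_\alpha\sim1/\alpha$ as $\alpha\to0$. For label reports, the instance enters our bounds only through
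\[
\Lambda=\ln^+\frac{\alpha N^-}{\err^*_\alpha+k+\lambda}.
\]

\subsection{Report Labels}\label{sec:label}

In the first setting Alice labels every document. The proofs for this subsection are in Appendix~\ref{apx:label}.

\begin{theorem}\label{thm:label}
For every one-dimensional instance, every $\alpha\in(0,1]$, every integer $k\ge1$ and every $\delta\in(0,1)$, Algorithm~\ref{alg:label} satisfies:
\begin{enumerate}
\item (Recall) Whatever Alice reports, $\Miss(B)<\err_\alpha^*+k$ with probability at least $1-\delta$.
\item (Non-responsive disclosure) If Alice reports the true labels, then the recall is $1$ and, with probability $1$,
\[
\NRD(B)\le U:=\kappa_\alpha\ln(3/\delta)\,(\Lambda+4)+3 .
\]
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Stratified Verification for Label Report}\label{alg:label}
\begin{algorithmic}[1]
\State Alice reports a labeling $g$. Let $q_1>\dots>q_m$ be the documents that she labels negative.
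\State Trent sets $c=\kappa_\alpha\ln(3/\delta)$, $J=(\err^*_\alpha(g)+k)/\alpha$, and $z_i=Je^{-L+i/c}$ for integers $i$.
\State He partitions $(0,\infty)$ into \emph{strata}: $\lceil c\rceil+1$ equal subintervals of $(0,z_0]$, followed by the intervals $(z_{i-1},z_i]$ for $i\ge1$.
\State From each stratum that meets $(0,m]$ he draws an independent uniform point $u$. If $u\le m$, he reveals $q_{\lceil u\rceil}$.\label{step:sample}
\State He reveals every document that $g$ labels positive.
\State If $g$ is wrong on some revealed document, he reveals all of $R$.
\end{algorithmic}
\end{algorithm}

The factor $\err^*/k$ in \eqref{eq:old} is spent on certifying that the best threshold for Alice's report is nearly optimal for the true labels. The recall guarantee needs less than that. Take $\alpha=1$. By \eqref{eq:flip}, Alice can violate it only if the hidden positives form a majority of some prefix $q_1,\dots,q_j$ and number at least $J/2$. So it is enough to hit every such set. Nothing forces Trent to reveal the negatives above the threshold, and a noisy report helps him by making $J$ large.

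Stratification is what gives the optimal constant. Independent sampling at rate $c/i$ misses a long block $(j/2,j]$ with probability about $2^{-c}$. It therefore needs $c\approx1.44\lambda$, about twice our rate.

If the error is known approximately, the dependence on $N^-$ disappears as well.

\begin{corollary}\label{cor:promise}
Let $\alpha=1$, and suppose that Trent is given an integer $E_0$ with the promise that $\err^*\le E_0$. Then a truncated version of Algorithm~\ref{alg:label} satisfies Theorem~\ref{thm:label} with $\Lambda$ replaced by $\ln^+\bigl(2E_0/(\err^*+k+\lambda)\bigr)$. In particular, if $E_0=O(\err^*+k)$, the disclosure is $O(\ln(3/\delta))$.
\end{corollary}

Theorem~\ref{thm:label} also strengthens the recall guarantee for best responses in Theorem~4.2 of \citet{dong2024}. That theorem requires $N^-$ to exceed three times \eqref{eq:old}, and the same argument now needs only $N^->3U$.

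\begin{corollary}\label{cor:response}
Suppose that Alice minimizes the expectation of $\NRD(B)-\gamma\Miss(B)$ for some $\gamma\ge0$. If $\delta\le1/3$ and $N^->\max\{3U,\gamma N^+\}$, then every best response to Algorithm~\ref{alg:label} satisfies:
\begin{enumerate}
\item (Recall) $\Miss(B)<\err^*_\alpha+k$ with probability $1$.
\item (Non-responsive disclosure) $\E[\NRD(B)]\le U+\gamma(\err^*_\alpha+k)$.
\end{enumerate}
\end{corollary}

\subsection{Report a Classifier}\label{sec:classifier}

In the second setting Alice reports only a threshold $t_A$. Positives below $t_A$ are now expected even when she is honest, so finding one proves nothing against her. The next theorem is proved in Appendix~\ref{apx:classifier}.

\begin{theorem}\label{thm:classifier}
Let $\delta\in(0,1/3]$ and $\varepsilon\in[0,2]$, and put $H=\lambda\ln(2+N^-/\lambda)$. For every one-dimensional instance, Algorithm~\ref{alg:classifier} satisfies:
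\begin{enumerate}
\item (Recall) Whatever Alice reports, $\Miss(B)\le(1+\varepsilon)\err^*$ with probability at least $1-\delta$.
\item (Non-responsive disclosure) If $t_A$ is an optimal threshold, then
\[
\E[\NRD(B)]\le\FP(t_A)+O\Bigl(H+\min\bigl\{\lambda^{1/3}\FN(t_A)^{2/3},\,H/\varepsilon^2\bigr\}\Bigr).
\]
\end{enumerate}
The implied constant is absolute, and $H/\varepsilon^2=\infty$ when $\varepsilon=0$.
\end{theorem}

At $\varepsilon=2$ the recall guarantee is that of \citet{dong2024}, and the disclosure is $\FP(t_A)+O(H)$. At $\varepsilon=0$ their factor $3$ becomes $1$, and the disclosure is still at most $\err^*+O(H)$ by the arithmetic--geometric mean inequality. No factor below $1$ is possible with disclosure $o(N^-)$. Indeed, a single positive placed at random in the lower half of the ranking gives $\err^*=1$, and it would have to be found.

\begin{algorithm}[ht]
\caption{Multiscale Verification for Classifier Report}\label{alg:classifier}
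\begin{algorithmic}[1]
\State Alice reports $t_A$. Trent reveals all documents in $[t_A,\infty)$, and stops if none remain.
\State Let $x_1>\dots>x_m$ be the remaining documents. Trent appends dummy negatives to this list until its length $\bar m<2m$ is a power of two.
\For{each scale $n=1,2,4,\dots,\bar m$}
  \State Set $\Delta=\max\{\lambda^{1/3}n^{2/3},\,\varepsilon n/8\}$ and $T=128\lambda n^2/\Delta^2$.
  \For{rounds $r=1,2,\dots$}
    \State Set $s_r=64\cdot2^r\lambda$ and $p=\min\{1,s_r/n\}$.
    \State With fresh coins, sample and reveal each of $x_1,\dots,x_n$ independently with probability $p$.
    \State Let $F$ be the number of positives in this sample.
    \State Let $Z_j$ be the sum of the labels of the sampled $x_i$ with $i\le j$.
    \State End this scale if one of the following holds:
    \Statex \hspace{5em}(a) $p=1$;
    \Statex \hspace{5em}(b) $F\le s_r/8$;
    \Statex \hspace{5em}(c) $s_r\ge T$, $\ \max_{j\le n}Z_j\le p\Delta/2$, and $F+\varepsilon n/8\ge\Delta$.
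  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The exponent $2/3$ arises because a sample does two jobs. Suppose that about half of the first $n$ documents below $t_A$ are positive. A sample of size $s$ shows that lowering the threshold saves at most about $n\sqrt{\lambda/s}$ errors. It also hands Bob about $s/2$ responsive documents. Trent can stop once the second quantity covers the first, which happens when $s$ is of order $\lambda^{1/3}n^{2/3}$.

\subsection{Lower Bounds}\label{sec:lower}

We first show that the leading term of Theorem~\ref{thm:label} cannot be improved on any instance.

\begin{theorem}\label{thm:lower}
Let $\delta<1/2$. For every $(\alpha,k,\delta)$-accountable protocol, every instance $(R,f)$ and every strategy of Alice,
\[
\E[\NRD(B)]\ge\kappa_\alpha\ln\frac1{2\delta}\,(\Lambda-15).
\]
\end{theorem}

The ratio of $U$ to this bound tends to $1$ whenever $\delta\to0$ and $\Lambda\to\infty$, uniformly in $\alpha$, $k$ and the instance. It is bounded by an absolute constant for all $\delta\le1/3$ and $\Lambda\ge16$.

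\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\opt=\err_\alpha^*(f)$ and $m=N^-$, and let $q_1>\dots>q_m$ be the negatives. Let $S\subseteq[m]$ be the random set of indices of revealed negatives, and let $p_i=\Pr\{i\in S\}$. Put
\[
K=2500(\opt+k+\lambda)/\theta .
\]
We may assume $\Lambda>15$. Since $\theta\ge\alpha/2$ and $\ln5000<9$, we have $\ln(m/K)\ge\Lambda-9>0$.

\emph{Step 1: sets that must be hit.}
Let $j$ be an integer with $\opt/\alpha\le j\le m$. We claim that
\begin{equation}\label{eq:must}
I\subseteq[j],\quad|I|\ge\theta j+\opt+k\quad\Longrightarrow\quad\Pr\{S\cap I=\varnothing\}\le\delta .
\end{equation}
A threshold attaining $\opt$ has at most $\opt/\alpha\le j$ false positives. Lower it until it has exactly $j$. The resulting threshold $t$ satisfies $\err_\alpha(f,t)+k\le\alpha j+\opt+k\le(1+\alpha)|I|$. Let $f_I$ be obtained from $f$ by making $q_i$ positive for all $i\in I$. By \eqref{eq:flip}, $|I|\ge\err^*_\alpha(f_I)+k$.

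Run the protocol on $f$ and on $f_I$ with the same coins, letting Alice act in both runs as she does on $f$. The runs coincide until a document indexed by $I$ is revealed. So whenever $S\cap I=\varnothing$, the run on $f_I$ misses at least $|I|$ positives. Accountability on $f_I$ gives \eqref{eq:must}.

\emph{Step 2: a random hidden set at each scale.}
Define $\ell(y)=L(1+\sqrt{K/y})$ for $y>0$. Fix a real $y\in[K,m]$, so that $\ell=\ell(y)\in[L,2L]$, and let $j=\lfloor y\rfloor\ge\opt/\alpha$. Independently of $S$, form $I$ by including each $i\le j$ independently with probability $\pi(i)$, where
\[
\pi(s)=\max\{0,\,1-ye^{-\ell}/s\}.
\]
Since $\pi$ is nondecreasing with values in $[0,1]$, the mean $\mu=\E|I|$ is within $1$ of $\int_0^y\pi=yG(\ell)$, where
\[
G(\ell)=1-(1+\ell)e^{-\ell}=\int_0^\ell se^{-s}\,ds .
\]
The integral form gives $\theta=G(L)\le L^2/2$ and $G(2L)\le4G(L)$. With $e^{2L}<30$, it also gives
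\[
G(\ell)-\theta\ge(\ell-L)Le^{-2L}\ge\frac{\theta}{15}\sqrt{K/y}.
\]
Put $D=\theta\sqrt{Ky}$. We obtain $\theta y+D/15-1\le\mu\le4\theta y+1\le5\theta y$. From $D\ge\theta K$ and $D^2\ge2500\lambda\theta y$ we get
\[
1+\opt+k+\sqrt{2\mu\lambda}\le\frac{D}{1250}+\frac{\sqrt{10}\,D}{50}<\frac D{15}.
\]
Hence $\mu-\sqrt{2\mu\lambda}\ge\theta j+\opt+k$. By the Chernoff bound, $I$ meets the hypothesis of \eqref{eq:must} except with probability $e^{-\lambda}=\delta$. Therefore $\Pr\{S\cap I=\varnothing\}\le2\delta$.

Write $v^+=\max\{v,0\}$. Then $1-\pi(i)=\exp(-(\ell-\ln(y/i))^+)$. Conditioning on $S$ and applying Jensen's inequality,
\[
2\delta\ge\E\prod_{i\in S,\ i\le y}(1-\pi(i))\ge\exp\Bigl(-\sum_{i\le y}p_i\,(\ell-\ln(y/i))^+\Bigr).
\]
Thus, for every $y\in[K,m]$,
\begin{equation}\label{eq:constraint}
\sum_{i\le y}p_i\,\bigl(\ell(y)-\ln(y/i)\bigr)^+\ge\ln\frac1{2\delta}.
\end{equation}

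\emph{Step 3: averaging over scales.}
Let $\omega(y)=\kappa_\alpha\bigl(1+e^L\sqrt{K/y}\bigr)^{-2}$, and integrate \eqref{eq:constraint} over $[K,m]$ against $\omega(y)\,dy/y$. If the coefficient of $p_i$ in \eqref{eq:constraint} is nonzero, then $i\le y\le e^{2L}i$. In that case
\[
\ell(y)\le\ell(i)\le L\bigl(1+e^L\sqrt{K/y}\bigr),\qquad\text{and so}\qquad\omega(y)\le2/\ell(i)^2 .
\]
The integrated coefficient of $p_i$ is therefore at most
\[
\frac2{\ell(i)^2}\int_i^\infty\bigl(\ell(i)-\ln(y/i)\bigr)^+\,\frac{dy}y=1 .
\]
It follows that $\E[\NRD(B)]=\sum_ip_i\ge\ln\frac1{2\delta}\int_K^m\omega(y)\,dy/y$. Finally, with $b=e^L\sqrt K$ and $v=\sqrt y$,
\[
\frac1{\kappa_\alpha}\int_K^m\omega(y)\frac{dy}y
=2\Bigl[\ln(v+b)+\frac b{v+b}\Bigr]_{\sqrt K}^{\sqrt m}
\ge\ln\frac mK-2\ln(1+e^L)-2\ge\Lambda-15 .\qedhere
\]
\end{proof}

We next show that Theorem~\ref{thm:classifier} with $\varepsilon=0$ is tight in the worst case. In a \emph{classifier-report protocol}, Alice's only message is a threshold. Letting her also label the revealed documents, as \citet{dong2024} do, gives Trent no further information.

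\begin{theorem}\label{thm:lower-classifier}
There is an absolute constant $C$ with the following property. Let $\delta\le1/3$, and let $n\ge C\lambda$ and $0\le a,b\le n$ be integers. For every $(1,1,\delta)$-accountable classifier-report protocol, there are an instance with $N^-\le n$ and an optimal threshold $t_A$ with $\FP(t_A)\le a$ and $\FN(t_A)\le b$ such that, when Alice reports $t_A$,
\[
\E[\NRD(B)]=\Omega\bigl(a+\lambda\ln(2+n/\lambda)+\lambda^{1/3}b^{2/3}\bigr).
\]
\end{theorem}

\begin{proof}
Let $V$ be the supremum of the expected disclosure over all such instances and reports. It suffices to bound $V$ below by a constant multiple of each term. Note that $\lambda>1$.

\emph{The first term.}
Let $a\ge1$ and $M=12a^2$. Take $M+a$ documents. A uniformly random set of $a$ among the top $M$ is negative, and all others are positive. Alice reports a fixed threshold below all documents. It is optimal, with $\err^*=a$, because the bottom $a$ documents are positive. With probability at least $2/3$ we have $\Miss(B)\le a$, so that at most $2a$ documents remain unrevealed.

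List the top $M$ documents in the order in which they are revealed, followed by the unrevealed ones in order of score. Each entry is chosen using only the labels of earlier entries, so the negatives occupy a uniformly random set of positions. The chance that one of them is among the last $2a$ is at most $2a^2/M=1/6$. Thus all negatives are revealed with probability at least $1/2$, and $V\ge a/2$.

\emph{The second term.}
Apply Theorem~\ref{thm:lower} to one positive above $n$ negatives. Since $\ln\frac1{2\delta}\ge\lambda/3$, it gives $V=\Omega(\lambda\ln(2+n/\lambda))$ when $C$ is large.

\emph{The third term.}
We use a standard change of measure. Put $u=\lfloor b/2\rfloor$. We may assume that $u/\lambda$ exceeds a large absolute constant, since otherwise the third term is $O(\lambda)$ and is covered by the second. Let $\Delta=\lceil\lambda^{1/3}u^{2/3}\rceil$, $T=\lfloor\Delta/300\rfloor$ and $\eta=4\Delta/u$. Then
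\[
\eta\le1/2,\qquad\Delta^2\ge8\lambda u,\qquad\Delta^3\le8\lambda u^2,\qquad T\ge32 .
\]
The instance consists of $\Delta$ negatives followed, in decreasing order of score, by $u$ documents with independent random labels. These labels have mean $0$ under $P_0$ and mean $\eta$ under $P_1$. There are at most $b$ documents. Alice reports a fixed threshold $t_A$ above all of them. Let $\mathcal E$ be the event that at most $T$ of the random documents are revealed.

Under $P_1$, Hoeffding's inequality shows that the random labels sum to at least $3\Delta$, except with probability $e^{-\Delta^2/(2u)}\le\delta^4$. In that case $\err^*\le N^-\le N^+-2\Delta$, and $\mathcal E$ implies $\Miss(B)\ge N^+-T\ge\err^*+1$. Hence $P_1(\mathcal E)\le\delta+\delta^4$, and $\ln(1/P_1(\mathcal E))\ge\lambda-0.04$.

Under $P_0$, the threshold $t_A$ is optimal unless some partial sum of the random labels exceeds $\Delta$. By the maximal form of Hoeffding's inequality, this has probability at most $\delta^4$. Suppose that $V\le T/100$. By Markov's inequality, the probability that $t_A$ is optimal and $\NRD(B)\ge T/4$ is at most $0.04$. Consider the first $T$ random labels revealed, padded with fresh independent labels if the protocol stops early. They include fewer than $T/4$ negatives with probability at most $e^{-T/8}$. Therefore
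\[
P_0(\mathcal E)\ge1-\delta^4-0.04-e^{-4}\ge0.9 .
\]

The event $\mathcal E$ is determined by Trent's coins and these $T$ labels, which are i.i.d.\ under either measure. Their relative entropy under $P_0$ with respect to $P_1$ is
\[
-\tfrac T2\ln(1-\eta^2)\le T\eta^2\le\tfrac{128}{300}\lambda<\lambda/2 .
\]
The binary entropy of $P_0(\mathcal E)$ is below $0.33$ nats. By data processing, the same relative entropy is thus at least $0.9(\lambda-0.04)-0.33>\lambda/2$. This contradiction shows that $V>T/100=\Omega(\lambda^{1/3}b^{2/3})$.
\end{proof}

\section{Conclusion}

For label reports in one dimension, the optimal disclosure on every instance is $\kappa_\alpha\Lambda\ln(1/\delta)$ to leading order, and a single stratified sample attains it. For classifier reports, the optimal worst-case disclosure grows linearly in the false positives and as the $2/3$ power of the false negatives. The difference measures how much privacy Alice gains by labeling her documents.

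Our bounds do not identify the exact coefficient of $\Lambda$ for a fixed $\delta<1/2$. It lies between $\kappa_\alpha\ln(1/(2\delta))$ and $\kappa_\alpha\ln(3/\delta)$. Like the theorems they improve, our results concern one call to the verification protocol. Sharp instance-wise bounds for a full run of continuous active learning, or for halfspaces in higher dimensions, are natural next questions.

\appendix

\section{Omitted Proofs}

\subsection{Proofs in Section~\ref{sec:label}}\label{apx:label}

We use the notation of Algorithm~\ref{alg:label}. Note that $L<1.68$ and $c\ge\kappa_1\ln3>3/4$. The main step is the following lemma, in which $|\cdot|$ denotes length.

\begin{lemma}\label{lem:hit}
Let $x\ge J$, and let $A\subseteq(0,x]$ be a finite union of intervals with $|A|\ge\theta x$. If one uniform point is drawn independently from each stratum, then the probability that no point lies in $A$ is at most $\delta$.
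\end{lemma}

\begin{proof}
Since $x\ge J>z_0$, we have $x\in(z_{r-1},z_r]$ for some $r\ge1$. Call this stratum the last one. Sums and products below range over the strata $\sigma\subseteq(0,z_r]$. Put $\nu_\sigma=|\sigma\setminus A|$, except that $\nu_\sigma=(1-\theta)|\sigma\setminus A|$ for the last stratum. The probability of missing $A$ is then
\begin{equation}\label{eq:product}
P=(1+\alpha)\prod_\sigma\frac{\nu_\sigma}{|\sigma|},
\end{equation}
and we may assume that every $\nu_\sigma$ is positive. Let $a=|A\cap(z_{r-1},z_r]|$. Then $x\ge z_{r-1}+a$, so $|A|\ge\theta(z_{r-1}+a)$ and
\begin{equation}\label{eq:budget}
\sum_\sigma\nu_\sigma=z_r-|A|-\theta(z_r-z_{r-1}-a)\le(1-\theta)z_r .
\end{equation}

Let $\beta=1-e^{-1/c}$ and $\tau=e^{-L}\beta z_r$. The inequality $\coth v\le1/v+v/3$ for $v>0$ gives
\begin{equation}\label{eq:beta}
\frac1\beta=\frac12+\frac12\coth\frac1{2c}\le c+\frac12+\frac1{12c}\le c+1 .
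\end{equation}
Define the convex function $\varphi$ by $\varphi(v)=e^v$ for $v\le0$ and $\varphi(v)=1+v$ for $v\ge0$. For $0<\nu\le w$,
\[
\ln\frac\nu w\le\frac\nu\tau-\varphi\Bigl(\ln\frac w\tau\Bigr).
\]
Indeed, for $w\ge\tau$ this is $\ln(\nu/\tau)\le\nu/\tau-1$. For $w\le\tau$ it follows from $\ln(\nu/w)\le(\nu-w)/w\le(\nu-w)/\tau$. Sum this inequality over the strata, and use \eqref{eq:budget} and $(1-\theta)e^L=1+L$, to get
\begin{equation}\label{eq:dual}
\sum_\sigma\ln\frac{\nu_\sigma}{|\sigma|}\le\frac{1+L}\beta-\sum_\sigma\varphi\Bigl(\ln\frac{|\sigma|}\tau\Bigr).
\end{equation}

We now evaluate the last sum. For every integer $i$ we have $z_i-z_{i-1}=\beta z_i=\tau e^{L-(r-i)/c}$. The strata above $z_0$ therefore contribute $\sum_{l=0}^{r-1}\varphi(L-l/c)$. By \eqref{eq:beta}, each stratum inside $(0,z_0]$ has length at most $\beta z_0=\beta e^{-L}J\le\tau$. These strata together contribute
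\[
\frac{z_0}\tau=\sum_{i\le0}\frac{\beta z_i}\tau=\sum_{l\ge r}\varphi(L-l/c).
\]
The trapezoid rule overestimates the integral of a convex function, so
\[
\sum_{l\ge0}\varphi(L-l/c)\ge c\int_{-\infty}^L\varphi(v)\,dv+\frac{\varphi(L)}2=\Bigl(c+\frac12\Bigr)(1+L)+\frac{cL^2}2 .
\]
Combine this with \eqref{eq:product}, \eqref{eq:beta} and \eqref{eq:dual}. Since $cL^2/2=\ln(3/\delta)$,
\[
P\le(1+\alpha)\exp\Bigl(\frac{1+L}{12c}-\frac{cL^2}2\Bigr)\le2e^{0.3}\cdot\frac\delta3<\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
We begin with the recall. Fix Alice's report $g$. If $g$ labels a true negative as positive, then everything is revealed. Otherwise let $I=\{i:f(q_i)=1\}$. Since $\Miss(B)\le|I|$, we may assume $|I|\ge\err_\alpha^*(f)+k$.

Let $t$ attain $\err^*_\alpha(f)$, let $j$ be the number of $q_i$ in $[t,\infty)$, and let $a=|I\cap[j]|$. Under $g$, the threshold $t$ has $j$ false positives. So \eqref{eq:flip} gives
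\[
(1+\alpha)a\ge\err_\alpha(g,t)+k\ge\max\{\alpha j,\ \err^*_\alpha(g)+k\}=\alpha\max\{j,J\}.
\]
Lemma~\ref{lem:hit} thus applies to $A=\bigcup_{i\in I\cap[j]}(i-1,i]$ with $x=\max\{j,J\}$. The strata that the algorithm skips are disjoint from $A\subseteq(0,m]$. With probability at least $1-\delta$, therefore, a hidden positive is revealed, and then $\Miss(B)=0$.

Now let $g=f$, so that $m=N^-$. Every positive is revealed, and the only revealed negatives are those sampled in Step~\ref{step:sample}. At most $\lceil c\rceil+1+\lceil c\ln^+(m/z_0)\rceil$ strata meet $(0,m]$. If $z_0<c$, we count differently: the points in $(0,c]$ select at most $\lceil c\rceil$ distinct documents, and at most $c\ln^+(m/c)+2$ strata meet $(c,m]$. In both cases
\begin{equation}\label{eq:count}
\NRD(B)\le c\Bigl(1+\ln^+\frac m{\max\{z_0,c\}}\Bigr)+3 .
\end{equation}
By \eqref{eq:kappa}, $\alpha=(e^L-1-L)/(1+L)\ge e^{-L}L^2/2$. Hence $c\ge\kappa_\alpha\lambda\ge e^{-L}\lambda/\alpha$, and
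\[
\max\{z_0,c\}\ge\frac{z_0+c}2\ge\frac{\err^*_\alpha+k+\lambda}{2e^L\alpha}.
\]
Since $1+L+\ln2<4$, the right side of \eqref{eq:count} is at most $c(\Lambda+4)+3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:promise}]
Let $m'=\max\{J,2E_0\}$, which is an integer, and replace $m$ by $\min\{m,m'\}$ in Step~\ref{step:sample}. In the recall proof above, nothing changes if $j\le m'$. Suppose $j>m'$. The optimal threshold $t$ has at most $E_0$ false positives under $f$, so $|I\cap[m']|\ge m'-E_0\ge m'/2$. Lemma~\ref{lem:hit} then applies with $x=m'$ and $A=\bigcup_{i\in I\cap[m']}(i-1,i]$.

For a truthful report, \eqref{eq:count} holds with $m'$ in place of $m$. Since $J=\err^*+k$, we have $\ln^+\frac{m'}{\err^*+k+\lambda}=\ln^+\frac{2E_0}{\err^*+k+\lambda}$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:response}]
The truthful report has loss at most $U$. Consider a report for which $\Miss(B)\ge\err^*_\alpha+k$ has positive probability. It hides at least $\err^*_\alpha+k$ positives, and all of them are missed unless Trent reveals all of $R$. By Theorem~\ref{thm:label}, he does so with probability at least $1-\delta$. The expected loss is then at least
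\[
(1-\delta)N^--\delta\gamma N^+\ge(1-2\delta)N^-\ge N^-/3>U,
\]
so this report is not a best response. This proves the first claim. The second follows because a best response has $\E[\NRD(B)]\le U+\gamma\E[\Miss(B)]$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:classifier}}\label{apx:classifier}

We use the notation of Algorithm~\ref{alg:classifier}. Let $S_j=\sum_{i\le j}f(x_i)$, where dummy documents have label $-1$. Lowering the threshold from $t_A$ to $x_j$ gives
\begin{equation}\label{eq:prefix}
\err(x_j)=\err(t_A)-S_j\qquad(j\le m).
\end{equation}
In a round with $p<1$ we have $pn=s_r$ and $n>128\lambda$. Consequently $\Delta\le n/4$ and $T>s_1$. We use the following Chernoff bounds for a binomial variable $X$: $\Pr\{X\le\mu/2\}\le e^{-\mu/8}$ if $\E X\ge\mu$, and $\Pr\{X\ge2\mu\}\le e^{-\mu/3}$ if $\E X\le\mu$.

\begin{lemma}\label{lem:deviation}
In a round with $p<1$, each of the events
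\[
\max_{j\le n}(Z_j-pS_j)\ge p\Delta/2\qquad\text{and}\qquad\max_{j\le n}(pS_j-Z_j)\ge p\Delta/2
\]
has probability at most $\delta^{8s_r/T}$.
\end{lemma}

\begin{proof}
Let $\xi_i$ indicate that $x_i$ is sampled, so that $Z_j-pS_j=\sum_{i\le j}f(x_i)(\xi_i-p)$. For $|v|\le1$ we have $\E e^{v(\xi_i-p)}\le\exp(p(e^v-1-v))\le e^{pv^2}$. Doob's maximal inequality with $v=\Delta/(4n)$ bounds either probability by
\[
\exp\Bigl(pnv^2-\frac{vp\Delta}2\Bigr)=\exp\Bigl(-\frac{s_r\Delta^2}{16n^2}\Bigr)=\delta^{8s_r/T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classifier}]
We begin with the recall. If some optimal threshold $t^*$ is at least $t_A$, then $\Miss(B)\le\FN(t_A)\le\FN(t^*)\le\err^*$. Otherwise some $x_j$ with $j\le m$ is an optimal threshold. Fix this $j$, and let $D=S_j=\err(t_A)-\err^*\ge0$. Only the scale $n$ with $n/2<j\le n$ matters. If $F$ is the count in its final round, then
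\[
\Miss(B)\le\FN(t_A)-F\le\err^*+D-F .
\]
So it suffices to show that $D-F\le\varepsilon\,\err^*$ with probability at least $1-\delta$. Among $x_1,\dots,x_j$ there are $(j+D)/2\ge\max\{D,n/4\}$ positives and $(j-D)/2$ negatives. Consider the ways in which the scale can end.
\begin{itemize}
\item If it ends by (a), then $F\ge D$. In the remaining cases $p<1$.
\item In round $r$ we have $\E F\ge s_r/4$, so (b) holds with probability at most $e^{-s_r/32}=\delta^{2^{r+1}}$.
\item If $D\le\Delta$, then $\err^*\ge(j-D)/2\ge n/8$, so (c) implies $D-F\le\varepsilon n/8\le\varepsilon\,\err^*$.
\item If $D>\Delta$, then (c) implies $pS_j-Z_j\ge p\Delta/2$. By Lemma~\ref{lem:deviation}, in the successive rounds with $s_r\ge T$ this has probability at most $\delta^8,\delta^{16},\dots$.
\end{itemize}
The total failure probability is at most $2\delta^4/(1-\delta^4)\le\delta$.

For the disclosure, suppose that $t_A$ is optimal. By \eqref{eq:prefix}, $S_j\le0$ for all $j\le\bar m$. In particular $m\le2N^-$. The first step of the algorithm reveals $\FP(t_A)$ negatives, and the scales $n\le128\lambda$ together reveal at most $128\lambda=O(H)$ documents. There are $O(\ln(2+N^-/\lambda))$ larger scales. Call such a scale \emph{sparse} if at most $n/16$ of $x_1,\dots,x_n$ are positive, and \emph{dense} otherwise. Given that round $r$ is reached, its expected sample size is at most $s_r$.

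In a sparse scale, a round with $p<1$ has $\E F\le s_r/16$, so (b) fails with probability at most $e^{-s_r/48}<1/4$. A round with $p=1$ always ends the scale. The expected number of samples is thus at most $\sum_{r\ge1}4^{1-r}s_r=256\lambda$. All sparse scales together contribute $O(H)$.

In a dense scale, consider a round with $p<1$ and $s_r\ge T$. Since all $S_j\le0$, Lemma~\ref{lem:deviation} shows that the second condition in (c) fails with probability at most $\delta^8$. The third condition holds automatically if $\Delta=\varepsilon n/8$. Otherwise $\Delta=\lambda^{1/3}n^{2/3}>25$ and $T=128\Delta$. Then $\E F\ge s_r/16\ge8\Delta$, so $\Pr\{F<\Delta\}\le e^{-\Delta}<e^{-25}$. Every round with $s_r\ge T$ therefore ends the scale with probability at least $3/4$.

Let $r_0$ be the first index with $s_{r_0}\ge T$. Since $T>s_1$, we have $s_{r_0}\le2T$. The expected number of samples in a dense scale is at most
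\[
\sum_{r<r_0}s_r+\sum_{i\ge0}4^{-i}s_{r_0+i}\le3s_{r_0}\le6T=768\min\{\lambda^{1/3}n^{2/3},\ 64\lambda/\varepsilon^2\}.
\]
Every dense scale is a power of two with $n<16\FN(t_A)$. Summed over the dense scales, the first entry of the minimum gives $O(\lambda^{1/3}\FN(t_A)^{2/3})$, and the second gives $O(H/\varepsilon^2)$. Adding the contributions proves the theorem.
\end{proof}

\end{document}
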